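\documentclass[a4paper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ib}{{\bar i}}

\begin{document}

\title{How Quickly Can Erasure Interference Channels with Delayed Channel State Information Approach Capacity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of the two-user erasure interference channel with delayed channel state information and correlated outgoing links is known, but its converse applies only to vanishing error probability. This paper treats a fixed error probability $\epsilon$. For every joint law of the four links, with states independent across time, the probability of correct decoding decays exponentially outside the capacity region, and the best codes of length $n$ lie within $O(\sqrt n)$ bits of its boundary. The dispersion, which gives the coefficient of $\sqrt n$ as $\epsilon\to0$, is determined for each ratio of positive rates and almost every law. In the Bernoulli model of Vahid and Calderbank it is found in closed form at every boundary point with positive rates, and the $\sqrt n$ term of the best linear codes is found for every $\epsilon$. In that model, if the outgoing links are not identical and a weighted sum-rate constraint is the only tight one, nonlinear codes have a strictly better $\sqrt n$ term for every $\epsilon$. The main tool is a pathwise counterpart of the extremal entropy inequality.
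\end{abstract}

\section{Introduction}

A transmitter that learns the channel state with a delay cannot avoid interference, but it can find out what was overheard and use that information later. This idea underlies the capacity of broadcast erasure channels with feedback~\cite{GT} and the degrees of freedom of broadcast channels with delayed channel state information at the transmitter (CSIT)~\cite{MAT}. For the two-user erasure interference channel, the capacity region was found for independent links in~\cite{VMA}, and was shown to need only local delayed CSIT in~\cite{VClocal}. Vahid and Calderbank~\cite{VC} determined it when the two links leaving each transmitter are correlated, and later studied correlation at the receivers as well~\cite{VC19}.

These results concern vanishing error probability. The converse in~\cite{VC} uses Fano's inequality, so it leaves open whether a tolerance for errors enlarges the region. The strategy there spends $O(m^{2/3})$ extra time instants on $m$ bits, with no matching lower bound. Finer results exist for neighboring channels. Without feedback, an exponential strong converse holds under strong interference~\cite{KK}, and the Gaussian dispersion is known under strictly very strong interference~\cite{LTM}. The closest finite-length work is that of Lin \emph{et al.}~\cite{Lin1,Lin2} on linear codes for the two-user broadcast erasure channel with feedback. We know of no earlier strong converse or dispersion for the channel of~\cite{VC}.

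Here, we prove both, for unrestricted codes. We allow any joint law of the links, and obtain the sharpest statements in the model of~\cite{VC}. As an illustration, let each link be on with probability $1/2$, and let the outgoing links have correlation coefficient $\rho>-1$. At equal rates each user can send
\[
C\Big(n-\sqrt{n/3}\,\big(Q^{-1}(\epsilon)+o(1)\big)\Big)\ \text{bits},\qquad C=\frac{3(3-\rho)}{4(5-\rho)},
\]
and no more. Here $Q$ is the standard normal tail, and $o(1)$ vanishes when first $n\to\infty$ and then $\epsilon\to0$.

For the converse, we replace the extremal entropy inequality of~\cite{VMA,VC} by counting inequalities that hold for each state sequence. They reflect the injective structure identified by El Gamal and Costa~\cite{EGC}. Any code then gives rise to martingales, and we show that no code can make their variance smaller than a linear code can.

For achievability, each transmitter alternates between sending new information and resending what the other receiver overheard, as in~\cite{VClocal,VC}. We bound the error probability by the same sums that appear in the converse. Feedback is also used to balance competing constraints, an idea found in~\cite{TYDP}. The nonlinear gain adapts the timid/bold coding of Wagner, Shende and Altu\u{g}~\cite{WSA}.

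\section{Problem Formulation}

Let $G_{ij}[t]\in\{0,1\}$ be the gain from ${\sf Tx}_i$ to ${\sf Rx}_j$ at time $t$, and put $\ib=3-i$. We write $D_i=G_{ii}$ for the direct link and $L_i=G_{i\ib}$ for the leakage link. The states $G[t]=(D_1,L_1,D_2,L_2)[t]$ are i.i.d.\ across time, with an arbitrary law on $\{0,1\}^4$. Inputs are binary, and
\[
Y_i[t]=D_i[t]X_i[t]\oplus T_\ib[t],\qquad T_i[t]=L_i[t]X_i[t].
\]

In an $(n,k_1,k_2)$ code, the messages $W_i$ are uniform on $\mathbb F_2^{k_i}$ and independent of each other and of the states. The input $X_i[t]$ is a function of $(W_i,G^{t-1})$, and the estimate $\widehat W_i$ is a function of $(Y_i^n,G^n)$. An error occurs if either estimate is wrong. The code is \emph{linear} if every $X_i[t]$ is affine in $W_i$ for each value of $G^{t-1}$. Logarithms have base $2$.

Fix a direction $r=(r_1,r_2)$ with $r_1,r_2>0$, and let $\epsilon\in(0,1)$. Let $m^*(n,\epsilon)$ be the supremum of the $m\ge0$ for which some $(n,\lceil mr_1\rceil,\lceil mr_2\rceil)$ code has error probability at most $\epsilon$. Define $m^*_{\rm lin}(n,\epsilon)$ in the same way for linear codes. Let $C$ be the largest $s$ for which $sr$ is in the capacity region, and set
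\[
\underline x(\epsilon)=\liminf_{n\to\infty}\frac{nC-m^*(n,\epsilon)}{\sqrt n},\qquad
\overline x(\epsilon)=\limsup_{n\to\infty}\frac{nC-m^*(n,\epsilon)}{\sqrt n}.
\]
We say that the \emph{dispersion} in direction $r$ is $V$ if both quantities equal $\sqrt V Q^{-1}(\epsilon)+o(1)$ as $\epsilon\to0$. This is stronger than the definition in~\cite{PPV}, which constrains only their ratio to $\sqrt{2\ln(1/\epsilon)}$.

The \emph{Bernoulli model} is the model of~\cite{VC}. Each link equals $1$ with probability $p\in(0,1)$, the pairs $(D_1,L_1)$ and $(D_2,L_2)$ are independent, and each pair has correlation coefficient $\rho$. Put $q=1-p$ and $\beta=1+q(1-\rho)$. The main theorem of~\cite{VC} states that the capacity region consists of the nonnegative pairs with
\begin{equation}\label{eq:VC}
R_i\le p\quad\text{(flat constraints)},\qquad R_i+\beta R_\ib\le\beta(1-q^2)\quad\text{(slanted constraints)},\qquad i=1,2.
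\end{equation}

\section{Statement of the Main Results}

For $u\in\mathbb R^2$ and $i=1,2$, define
\begin{align*}
F_i^{00}&=u_i(D_i\vee L_i), & F_i^{01}&=u_i\big[L_i+D_i(1-L_i)(1-L_\ib)\big]+(1-u_\ib)L_\ib,\\
F_i^{10}&=D_i, & F_i^{11}&=(D_i\vee L_\ib)-u_\ib L_\ib .
\end{align*}
Informally, $u_i$ is the amount of new information in the input of ${\sf Tx}_i$. Collect these functions in a vector $F(G,u)\in\mathbb R^8$, and let $\bar F(u)=\E F(G,u)$, which is affine in $u$. For a pair $R$, let $\mathbf R\in\mathbb R^8$ have the entry $R_i$ in each position $(i,a,b)$, and define $\mathbf r$ and $\mathbf k$ likewise. Put
\[
\mathcal C=\{R\ge0:\ \mathbf R\le\bar F(\tau)\text{ for some }\tau\in[0,1]^2\}.
\]

\begin{theorem}\label{thm:sc}
For every law of $G$, the capacity region is $\mathcal C$. For each nonnegative $R\notin\mathcal C$ there is $c>0$ such that every $(n,k_1,k_2)$ code with $k_i\ge nR_i$ decodes correctly with probability at most $16\cdot2^{-cn}$. For every $r$ and $\epsilon\in(0,1)$, we have $m^*(n,\epsilon)=nC+O(\sqrt n)$.
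\end{theorem}

To identify the coefficient of $\sqrt n$, we assume that
\begin{equation}\label{eq:A}
\Pr(D_i=1)>0\quad\text{and}\quad\Pr(D_i=0,L_i=1)>0,\qquad i=1,2.
\end{equation}
The primal and dual solutions of the linear program for $C$ are
\[
\mathcal T=\{\tau\in[0,1]^2:C\mathbf r\le\bar F(\tau)\},\qquad
\Lambda=\{\lambda\in\mathbb R_+^8:\lambda\cdot\mathbf r=1,\ \lambda\cdot\bar F(\tau)=C\text{ for all }\tau\}.
\]
Lemma~\ref{lem:LP} shows that $\Lambda$ is a nonempty polytope. Let $\Pi$ be the set of laws on $\{0,1\}^2$ whose mean lies in $\mathcal T$, and define
\[
v(\lambda,\pi)=\sum_{u\in\{0,1\}^2}\pi(u)\Var\big(\lambda\cdot F(G,u)\big),\qquad
V_-=\max_{\lambda\in\Lambda}\min_{\pi\in\Pi}v(\lambda,\pi),\qquad
V_+=\min_{\pi\in\Pi}\max_{\lambda\in\Lambda}v(\lambda,\pi).
\]

\begin{theorem}\label{thm:disp}
Under \eqref{eq:A}, as $\epsilon\to0$,
\[
\sqrt{V_-}\,Q^{-1}(\epsilon)-o(1)\le\underline x(\epsilon)\le\overline x(\epsilon)\le\sqrt{V_+}\,Q^{-1}(\epsilon)+o(1),
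\]
and linear codes attain the upper bound. If $\Lambda$ is a single point, the dispersion is therefore $V_-=V_+$. For each $r$, this is the case for Lebesgue-almost every law of $G$.
\end{theorem}

In the Bernoulli model we need no uniqueness assumption. Let $R=Cr$ and $\tau_i=R_i/(\beta p)$. Let $U_1,U_2$ be Bernoulli variables with means $\tau_1,\tau_2$, independent of each other and of $G$. To the $i$th flat and slanted constraints we attach, respectively,
\begin{equation}\label{eq:AB}
A_i=\frac{D_i}{r_i},\qquad
B_i=\frac{\beta(D_\ib\vee L_i)+U_i\xi_i}{r_i+\beta r_\ib},\qquad\text{where }\xi_i=(D_i\vee L_i)-\beta L_i.
\end{equation}
Call a variable \emph{tight} if its constraint holds with equality at $R$. Let $\zeta$ be a centered Gaussian vector with the covariance matrix of the tight variables. Define $x_\epsilon$ by $\Pr(\max_l\zeta_l>x_\epsilon)=\epsilon$.

\begin{theorem}\label{thm:bern}
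In the Bernoulli model, for every $p\in(0,1)$, every feasible $\rho$ and every $r$, the following hold.
\begin{enumerate}
\item[(a)] The dispersion $V$ is the largest variance of a tight variable, where
\begin{equation}\label{eq:var}
\Var A_i=\frac{pq}{r_i^2},\qquad
\Var B_i=\frac{\beta^2q^2(1-q^2)+(\beta-1)(2p-1)R_i}{(r_i+\beta r_\ib)^2}.
\end{equation}
\item[(b)] For every $\epsilon\in(0,1)$, we have $m^*_{\rm lin}(n,\epsilon)=nC-x_\epsilon\sqrt n+o(\sqrt n)$. To attain this, ${\sf Tx}_i$ needs only the past values of $D_i$ and $L_i$.
\item[(c)] If $\rho<1$ and the only tight constraint is a slanted one, then $\overline x(\epsilon)<x_\epsilon=\sqrt VQ^{-1}(\epsilon)$ for every $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

Before turning to the proofs, we comment on these statements. Part (c) shows that the normal approximation can fail at every fixed $\epsilon$, so the $o(1)$ in our definition of dispersion cannot be dropped. Next, take $p=1/2$ and $r=(1,1)$. For $\rho>-1$ only the slanted constraints are tight, and $V=C^2/3$, as used in the introduction. At $\rho=-1$ the flat constraints become tight too, and the dispersion jumps from the limit $1/12$ to $1/4$.

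\section{Converse Proofs}

We will use the identities
\begin{equation}\label{eq:diff}
\begin{aligned}
F_i^{00}-F_i^{10}&=u_i(D_i\vee L_i)-D_i, &
F_i^{01}-F_i^{11}&=u_i\big[L_i+D_i(1-L_i)(1-L_\ib)\big]-D_i(1-L_\ib),\\
F_i^{10}-F_i^{11}&=(u_\ib-1+D_i)L_\ib, &
F_i^{00}-F_i^{01}&=\big[u_iD_i(1-L_i)-1+u_\ib\big]L_\ib .
\end{aligned}
\end{equation}
For $u\ge0$ they imply
\begin{equation}\label{eq:mono}
u_i\ge1\ \Rightarrow\ F_i^{0b}\ge F_i^{1b},\qquad\qquad u_\ib\ge1\ \Rightarrow\ F_i^{a0}\ge F_i^{a1}.
\end{equation}
Moreover, $F_i^{1b}$ does not depend on $u_i$, and $F_\ib^{ab}$ is nonincreasing in $u_i$. Hence, for any real pair $R$, an inequality $\mathbf R\le\bar F(\tau)$ with $\tau\ge0$ remains true when each $\tau_i$ is replaced by $\min\{\tau_i,1\}$. We call this step \emph{truncation}.

We also use the martingale central limit theorem (CLT)~\cite[Ch.~3]{HH}. For each $n$, take a martingale that starts at zero. Suppose that the conditional variances of its increments sum to $n(V+o_P(1))$ for a constant $V$, and that their fourth moments sum to $o(n^2)$. Then its final value, divided by $\sqrt n$, converges in law to $\mathcal N(0,V)$.

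\subsection{A pathwise extremal inequality}

Fix any code and $\eta\in[0,1)$. Let $\mu_i[t]$ be the conditional probability, given $(T_i^{t-1},G^{t-1})$, of the value that $X_i[t]$ takes. Put
\[
u_i[t]=-\log\big((1-\eta)\mu_i[t]+\eta/2\big),\qquad S=\sum_{t=1}^nF(G[t],u[t]).
\]

\begin{lemma}\label{lem:count}
For every $(i,a,b)$ and $\gamma>0$,
\[
\Pr\big(\widehat W_i=W_i,\ S_i^{ab}\le k_i-\gamma\big)\le(1-\eta)^{-n}2^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Take $i=1$ and condition on $G^n$. Then $W_1$ and $T_2^n$ are independent, and together they determine $Y_1^n$ and $S_1^{ab}$. Let $\mathcal A$ be the set of their values $(w,s)$ for which ${\sf Rx}_1$ is correct. The map $(w,s)\mapsto Y_1^n$ is injective on $\mathcal A$, because $Y_1^n$ gives $w$ and then $s$. By Markov's inequality it suffices to show that
\begin{equation}\label{eq:kraft}
\E\big[1\{\widehat W_1=W_1\}2^{k_1-S_1^{ab}}\,\big|\,G^n\big]=\sum_{(w,s)\in\mathcal A}P(s)\,2^{-S_1^{ab}}\le(1-\eta)^{-n}.
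\end{equation}

We need two facts. First, the chain rule gives
\[
P(s)=\prod_{t:L_2[t]=1}\mu_2[t]\le(1-\eta)^{-n}2^{-\sum_tu_2[t]L_2[t]}.
\]
Second, let $J$ be a set of time instants that includes all those with $L_1[t]=1$. Then $\prod_{t\in J}2^{-u_1[t]}$ is a function of the string $X_1^J=(X_1[t])_{t\in J}$. Each factor is a probability for the current bit given the earlier bits of this string. So the product sums to at most one over distinct strings.

For $(a,b)=(1,0)$, each $s$ is paired with at most $2^{\sum_tD_1[t]}$ messages, which gives \eqref{eq:kraft}. For $(0,0)$, take $J=\{t:D_1\vee L_1=1\}$. The messages paired with a given $s$ have distinct strings $X_1^J$, and the second fact gives \eqref{eq:kraft}.

For $(1,1)$, the first fact bounds each term by $(1-\eta)^{-n}2^{-\sum_t(D_1\vee L_2)[t]}$. There are at most $2^{\sum_t(D_1\vee L_2)[t]}$ outputs, and hence at most that many terms.

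For $(0,1)$, let $J$ consist of the instants with $L_1=1$ or $(D_1,L_2)=(1,0)$. The first fact bounds each term by
\[
(1-\eta)^{-n}\,2^{-\sum_tL_2[t]}\prod_{t\in J}2^{-u_1[t]}.
\]
The string $X_1^J$ and the outputs at instants with $L_2=1$ determine $Y_1^n$, and hence the pair in $\mathcal A$. Summing over these two strings gives \eqref{eq:kraft}.
\end{proof}

\subsection{Converse proof of Theorem~\ref{thm:sc}}

Let $\mathcal F_t=\sigma(W_1,W_2,G^t)$ and $\bar u=n^{-1}\sum_tu[t]$. Since $u[t]$ is $\mathcal F_{t-1}$-measurable,
\begin{equation}\label{eq:mart}
S-n\bar F(\bar u)=\sum_t\big(F(G[t],u[t])-\bar F(u[t])\big)
\end{equation}
is the final value of a martingale.

Let $R\notin\mathcal C$ be nonnegative. By compactness and truncation, there is $\Delta>0$ such that, for every $\tau\ge0$, some entry of $\mathbf R-\bar F(\tau)$ is at least $\Delta$. Choose $\eta$ with $-\log(1-\eta)=\Delta/4$, and let $\gamma=n\Delta/2$. Correct decoding implies that one of the eight events in Lemma~\ref{lem:count} occurs, or that some entry of \eqref{eq:mart} exceeds $n\Delta/2$. The former events have probability at most $2^{-n\Delta/4}$ each. Since $u_i[t]\le\log(2/\eta)$, Azuma's inequality bounds each of the latter by $2^{-c'n}$ with $c'>0$. This proves the exponential bound.

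For the rest of this section, $\eta=0$. Each moment of $u_i[t]$ is then bounded by a universal constant, since $\mu\log^d(1/\mu)$ is bounded on $(0,1]$ for each $d$. So the entries of \eqref{eq:mart} have variance $O(n)$. Consider a code with $\mathbf k\ge m\mathbf r$ and error probability at most $\epsilon$. By Lemma~\ref{lem:count} and Chebyshev's inequality, there is $K=K(\epsilon)$ such that, with positive probability, every entry of $m\mathbf r-n\bar F(\bar u)$ is at most $K\sqrt n$. Truncation gives
\[
m\le n\max\{s:sr\in\mathcal C\}+K\sqrt n/\min_ir_i .
\]

\subsection{Converse proof of Theorem~\ref{thm:disp}}

Let $h_i[t]$ and $s_i[t]$ be the conditional means of $u_i[t]$ and $u_i[t]^2$ given $(T_i^{t-1},G^{t-1})$. The next lemma limits how small the variance of \eqref{eq:mart} can be.

\begin{lemma}\label{lem:mom}
We have $0\le h_i[t]\le1$ and $s_i[t]\ge h_i[t]$. The last inequality is strict unless the conditional law of $X_i[t]$ is uniform or deterministic. If $\Pr(L_i=1)>0$ for $i=1,2$, then the five sums
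\[
\sum_t(u_i[t]-h_i[t]),\qquad\sum_t(u_i[t]^2-s_i[t]),\qquad\sum_t(u_1[t]u_2[t]-h_1[t]h_2[t])
\]
have second moments $O(n)$, uniformly over codes.
\end{lemma}

\begin{proof}
The quantity $h_i[t]$ is a binary entropy. Suppose that the conditional law is $(\delta,1-\delta)$ with $0<\delta<1/2$. Put $\ell_1=-\log\delta$ and $\ell_0=-\log(1-\delta)<1$. Then
\[
s_i[t]-h_i[t]=\delta\ell_1(\ell_1-1)-(1-\delta)\ell_0(1-\ell_0).
\]
We have $\delta\ell_1\ge(1-\delta)\ell_0$, because $-\ln(1-z)/z$ increases on $(0,1)$. We also have $\ell_1-1>1-\ell_0$, because $\delta(1-\delta)<1/4$. So the difference is positive. It is zero for $\delta\in\{0,1/2\}$.

Now let $Z_t$ be $u_i[t]^2-s_i[t]$, or $c_t(u_i[t]-h_i[t])$ with $c_t\in\{1,u_\ib[t],h_\ib[t]\}$. With $p_i=\Pr(L_i=1)$, write
\[
Z_t=(1-L_i[t]/p_i)Z_t+(L_i[t]/p_i)Z_t .
\]
The first term is a martingale difference for $\mathcal F_t$. The second is a martingale difference for $\sigma(W_\ib,T_i^t,G^t)$. Indeed, it is adapted because $T_i[t]=X_i[t]$ when $L_i[t]=1$. Its conditional mean is zero because $c_t$ is a function of $(W_\ib,G^{t-1})$, and $W_\ib$, $G[t]$ and $(W_i,G^{t-1})$ are independent. Thus $\E(\sum_tZ_t)^2=O(n)$. For the last sum, use $u_1u_2-h_1h_2=u_2(u_1-h_1)+h_1(u_2-h_2)$.
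\end{proof}

Fix $\lambda\in\Lambda$ and $x>\underline x(\epsilon)$, and put $V_\lambda=\min_{\pi\in\Pi}v(\lambda,\pi)$. Along a subsequence of lengths there are codes with error probability at most $\epsilon$ and $\mathbf k\ge(nC-x\sqrt n)\mathbf r$. Let $\mathcal S_n$ be the event on which:
\begin{itemize}
\item both receivers are correct, and every entry of $S-\mathbf k$ exceeds $-\log n$;
\item the entries of \eqref{eq:mart} and the sums in Lemma~\ref{lem:mom} are at most $n^{2/3}$ in absolute value.
\end{itemize}
Then $\Pr(\mathcal S_n)\ge1-\epsilon-o(1)$.

Consider the martingale $M_t=\sum_{t'\le t}(\lambda\cdot F(G[t'],u[t'])-C)$. On $\mathcal S_n$,
\begin{equation}\label{eq:M}
M_n\ge-x\sqrt n-O(\log n).
\end{equation}
Its predictable variation is $\langle M\rangle_t=\sum_{t'\le t}w(u[t'])$, where $w(u)=\Var(\lambda\cdot F(G,u))$. This is a quadratic polynomial in $u$ with nonnegative coefficients on $u_1^2$ and $u_2^2$.

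Let $\hat\pi$ be the average over $t$ of the product Bernoulli laws with means $(h_1[t],h_2[t])$. By Lemma~\ref{lem:mom}, on $\mathcal S_n$ we have $\langle M\rangle_n\ge nv(\lambda,\hat\pi)-O(n^{2/3})$. The mean $\bar h$ of $\hat\pi$ satisfies $C\mathbf r\le\bar F(\bar h)+o(1)$ on this event. By compactness, $v(\lambda,\hat\pi)\ge V_\lambda-o(1)$. Since $h_i[t]$ and $s_i[t]$ are bounded, we obtain on $\mathcal S_n$
\begin{equation}\label{eq:QV}
n(V_\lambda-o(1))\le\langle M\rangle_n\le Kn,
\end{equation}
where $K$ depends only on $\lambda$ and the law of $G$.

Take $V'\in(0,V_\lambda)$, or $V'=0$ if $V_\lambda=0$. Continue $M$ after time $n$ with independent symmetric $\pm1$ steps. Let $\sigma$ be the first $t\ge0$ with $\langle M\rangle_t\ge nV'$, so that $\sigma=O(n)$. The increments of $\langle M\rangle$ have bounded second moments, so the largest is $O_P(\sqrt n)$. By the martingale CLT, $M_\sigma/\sqrt n$ converges in law to $\mathcal N(0,V')$.

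Let $M'$ be the sum of the increments $M_t-M_{t-1}$ over those $t$ with $\sigma<t\le n$ and $\langle M\rangle_t\le Kn$. This selection is predictable. Given the past at $\sigma$, the variable $M'$ therefore has mean zero and variance at most $Kn$. For $y>0$, Cantelli's inequality shows that $M'<y\sqrt n$ with conditional probability at least $y^2/(K+y^2)$.

For large $n$, \eqref{eq:QV} gives $M_n=M_\sigma+M'$ on $\mathcal S_n$. By \eqref{eq:M}, the event $\{M_\sigma<-(x+2y)\sqrt n,\ M'<y\sqrt n\}$ is then disjoint from $\mathcal S_n$. Hence
\[
\epsilon\ge\frac{y^2}{K+y^2}\Pr\big(\mathcal N(0,V')<-x-2y\big).
\]
Letting $V'\to V_\lambda$ and $x\downarrow\underline x(\epsilon)$, we get, for small $\epsilon$,
\[
\underline x(\epsilon)\ge\sqrt{V_\lambda}\,Q^{-1}\big(\epsilon(1+K/y^2)\big)-2y .
\]
For each constant $c>0$, $Q^{-1}(c\epsilon)-Q^{-1}(\epsilon)\to0$ as $\epsilon\to0$. Since $y$ and $\lambda$ are arbitrary, the lower bound in Theorem~\ref{thm:disp} follows.

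\subsection{Converse proof of Theorem~\ref{thm:bern}}

In the Bernoulli model,
\[
\bar F_i^{00}=\beta pu_i,\qquad\bar F_i^{10}=p,\qquad\bar F_i^{11}=1-q^2-pu_\ib,\qquad
\bar F_i^{01}-\bar F_i^{00}=p\big(1-u_\ib-(\beta-1)pu_i\big).
\]
At $u_i=\tau_i=R_i/(\beta p)\le1/\beta$, the last expression satisfies
\begin{equation}\label{eq:slack}
\bar F_i^{01}(\tau)-\bar F_i^{00}(\tau)\ge pq(\beta-1)/\beta\ge0 .
\end{equation}
It follows that $\mathcal C$ is the region \eqref{eq:VC}. With $u_i$ in place of $U_i$, we have
\begin{equation}\label{eq:comb}
A_i=F_i^{10}/r_i,\qquad B_i=(F_i^{00}+\beta F_\ib^{11})/(r_i+\beta r_\ib).
\end{equation}
Below, $A_i[t]$ and $B_i[t]$ denote these functions at $(G[t],u[t])$.

The variable $\xi_i$ equals $1-\beta$ with probability $p$, equals $1$ with probability $(\beta-1)p$, and is zero otherwise. Thus
\[
\E\xi_i=0,\qquad\E\xi_i^2=p\beta(\beta-1),\qquad\E[\xi_i(D_\ib\vee L_i)]=-pq(\beta-1),
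\]
which gives \eqref{eq:var}. These variances are positive, since $D_\ib$ is still random given $L_i=0$, $D_i$ and $U_i$. The variable $\max_l\zeta_l$ therefore has no atoms, and its support is an interval. So $x_\epsilon$ is well defined.

\emph{Part (b).} For a linear code, $u_i[t]\in\{0,1\}$. Define $\mathcal S_n$ as before, omitting the sums of Lemma~\ref{lem:mom}. On $\mathcal S_n$, the sum over time of each tight variable is at least $nC-x\sqrt n-O(\log n)$. If $B_i$ is tight, the bounds on $S_i^{00}$ and $S_\ib^{11}$ also force $\sum_tu_i[t]=n\tau_i+O(n^{2/3})$.

For each such $i$, let $\tilde u_i[t]$ follow $u_i[t]$ until it has used $\lfloor n\tau_i\rfloor$ ones or $n-\lfloor n\tau_i\rfloor$ zeros. Afterwards, let it take the other value. This sequence is predictable and has exactly $\lfloor n\tau_i\rfloor$ ones. It differs from $u_i$ at $|\sum_tu_i[t]-\lfloor n\tau_i\rfloor|$ instants. Substituting it for $u_i$ changes the sum of $B_i$ by a martingale. When stopped after $O(n^{2/3})$ disagreements, that martingale has variance $O(n^{2/3})$. The change on $\mathcal S_n$ is therefore $o_P(\sqrt n)$.

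Each tight variable has conditional mean $C$. Their conditional covariance matrix is affine in $\tilde u\in\{0,1\}^2$, because $\xi_1$ and $\xi_2$ are independent. Its sum over time is thus $n\operatorname{Cov}(\zeta)+O(1)$. By the martingale CLT and the Cram\'er--Wold device, the centered sums divided by $\sqrt n$ converge to $\zeta$. We conclude that $1-\epsilon\le\Pr(\min_l\zeta_l\ge-x)$, that is, $x\ge x_\epsilon$.

\emph{Part (a).} If $\rho<1$, then \eqref{eq:A} holds. By \eqref{eq:comb}, each tight variable is $\lambda\cdot F$ for some $\lambda\in\Lambda$. If $B_i$ is tight, the $i$th coordinate of every point of $\mathcal T$ is $\tau_i$. Hence $v(\lambda,\pi)$ equals the corresponding variance in \eqref{eq:var} for every $\pi\in\Pi$. So $V_-\ge V$, and the lower bound of Theorem~\ref{thm:disp} applies.

If $\rho=1$, then $\xi_i=0$ and the tight variables do not involve $u$. The argument for (b) then needs no substitution and applies to all codes. It gives $\underline x(\epsilon)\ge x_\epsilon\ge\sqrt VQ^{-1}(\epsilon)$.

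\section{Achievability Proofs}

\subsection{The transmission strategy}

A \emph{schedule} specifies a number $\delta_i[t]\in\{0,1/4,1/2\}$ as a function of $G^{t-1}$. For ${\sf Tx}_i$, we call the instant $t$ \emph{fresh} if $\delta_i[t]=1/2$, \emph{biased} if $\delta_i[t]=1/4$, and a \emph{repair} instant if $\delta_i[t]=0$. The transmitter sends
\[
X_i[t]=H_{i,t}(T_i^{t-1})\oplus N_{i,t}(W_i).
\]
Here $H_{i,t}$ is a uniformly random affine map to $\mathbb F_2$. The map $N_{i,t}$ is uniformly random affine at a fresh instant, zero at a repair instant, and a table of i.i.d.\ Bernoulli$(1/4)$ bits at a biased instant.

The maps are drawn independently in advance, one for each kind of instant, and are known to all nodes. The values of any one map at two distinct points are independent. We average over the maps, so some fixed choice performs at least as well. Without biased instants the code is linear.

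In this section, $u_i[t]$ is minus the logarithm of the Bernoulli$(\delta_i[t])$ probability of the bit $N_{i,t}(W_i)$. It is $1$ at fresh instants and $0$ at repair instants. As before, $S=\sum_tF(G[t],u[t])$.

\noindent{\bf Decoding}: ${\sf Rx}_i$ considers pairs $(w,\nu)$. Here $w$ is a message, and $\nu$ is a string of possible values for $N_{\ib,t}(W_\ib)$ at the instants with $L_\ib[t]=1$. The string $\nu$ determines a candidate for $T_\ib^n$ recursively. Among the pairs that reproduce $Y_i^n$, the receiver picks one whose $\nu$ is most probable under the product Bernoulli law.

A \emph{cut} is a pair $(t_1,t_2)$ in which each $t_l$ is either $n+1$ or an instant with $\delta_l[t_l]>0$. Its value at ${\sf Rx}_i$ is
\[
S_i(t_1,t_2)=\sum_{t=1}^nF_i^{a_tb_t}(G[t],u[t]),\qquad a_t=1\{t\ge t_i\},\quad b_t=1\{t\ge t_\ib\}.
\]
For $t_1,t_2\in\{1,n+1\}$, this formula gives the four sums $S_i^{ab}$.

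\begin{lemma}\label{lem:rc}
For every schedule and $\gamma>0$, the probability that ${\sf Rx}_i$ errs while all its cut values are at least $k_i+\gamma$ is at most $4(n+1)^22^{-\gamma}$.
\end{lemma}

\begin{proof}
Take $i=1$. Condition on $G^n$, on the messages, and on the one value of each map that is used in the actual transmission. The maps remain independent, and the value of a map at any other point keeps its original law.

Consider a pair $(w,\nu)$ with $w\ne W_1$ and with $\nu$ at least as probable as the true string. Let $t_2$ be the first instant at which $\nu$ differs from the true string. At most $2^{\sum_{t\ge t_2}u_2[t]L_2[t]}$ strings have a given $t_2$, since the part of each from $t_2$ onward has probability at least the reciprocal of this number. Let $t_1$ be the first instant at which the leaked sequence generated by $w$ differs from $T_1^n$. In both definitions we use $n+1$ if there is no difference. Then $(t_1,t_2)$ is a cut.

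We bound the probability that $t_1$ takes a given value and that the pair reproduces $Y_1^n$, revealing the maps in order of time.
\begin{itemize}
\item For $t<t_1$, the input generated by $w$ equals $X_1[t]$ with probability $2^{-u_1[t]}$. It must do so if $L_1=1$. It must also do so if $D_1=1$ and either $t<t_2$ or $L_2=0$.
\item For $t>t_1$, the map $H_{1,t}$ is evaluated at a new point. The candidate input is then uniform.
\item For $t>t_2$ with $L_2=1$, the map $H_{2,t}$ is evaluated at a new point. The candidate interference is then uniform and independent of the candidate input.
\end{itemize}
So each $t\notin\{t_1,t_2\}$ contributes a factor of at most $2^{-F_1^{a_tb_t}-b_tu_2L_2}$. Each of the instants $t_1,t_2$ contributes at most twice this expression. To see this, note that the expression is at least $1/2$ when $a_t=1$. When $t=t_2<t_1$, it equals $2^{-u_1L_1-1}$, and the requirement imposed by $L_1=1$ still applies.

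Summing over $w$ and $\nu$ bounds the conditional error probability by $4\sum_{(t_1,t_2)}2^{k_1-S_1(t_1,t_2)}$.
\end{proof}

From now on, $\gamma=\lceil4\log n\rceil$. By \eqref{eq:mono}, if all instants before $t_l$ are fresh for ${\sf Tx}_l$, moving $t_l$ to $1$ cannot increase a cut value. Suppose that each transmitter uses fresh instants first and only repair instants afterwards. Then every cut value at ${\sf Rx}_i$ is at least $\min_{a,b}S_i^{ab}$. The following lemma extends this observation to other schedules.

\begin{lemma}\label{lem:cut}
Assume \eqref{eq:A}, and let $\mathbf k/n\to C\mathbf r$ and $\theta>0$. Let $\phi_1,\phi_2:[0,1]\to[0,1]$ be nonincreasing, equal to $1$ near $0$ and to $0$ near $1$, with $\int_0^1\phi\in\mathcal T$. Suppose that $n^{-1}\sum_{t\le sn}u[t]\to\int_0^s\phi$ in probability, uniformly in $s$. Suppose also that, with probability tending to one, the first $\theta n$ instants are fresh and the last $\theta n$ are repair instants, for both transmitters. Then, with probability tending to one, $S\ge\mathbf k+\gamma$ implies that every cut value at ${\sf Rx}_i$ is at least $k_i+\gamma$, for $i=1,2$.
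\end{lemma}

\begin{proof}
Take $i=1$. By Kolmogorov's maximal inequality, $(S_1(t_1,t_2)-k_1)/n$ is uniformly close in probability to $\psi(t_1/n,t_2/n)$, where
\[
\psi(s_1,s_2)=\int_0^1\bar F_1^{\,1\{s\ge s_1\}\,1\{s\ge s_2\}}(\phi(s))\,ds-Cr_1 .
\]
This function is nonnegative at the corners of the unit square, because $\int_0^1\phi\in\mathcal T$.

On each of the triangles $s_1\le s_2$ and $s_2\le s_1$, it has the form $\text{const}+\psi_1(s_1)+\psi_2(s_2)$. Here $\psi_l(s)$ is the integral over $[0,s]$ of the mean of one of the differences \eqref{eq:diff}, evaluated at $\phi$. Each such mean is nondecreasing in $u$, and is strictly larger at $(1,1)$ than at $(0,0)$. So $\psi_l$ is concave and not affine, and it lies strictly above its chord on $(0,1)$.

Replacing both functions by their chords gives an affine function. It agrees with $\psi$ at the vertices of the triangle, so it is nonnegative on the triangle. Therefore $\psi$ is bounded away from zero when either coordinate lies in $[\theta/2,1-\theta/2]$. In any remaining cut, each $t_l$ is at most $\theta n$ or equals $n+1$, and \eqref{eq:mono} applies.
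\end{proof}

\subsection{Achievability proof of Theorem~\ref{thm:sc}}

Let $R\ge0$ satisfy $\mathbf R\le\bar F(\tau)$ with $\tau\in[0,1]^2$. Let ${\sf Tx}_i$ use $\lfloor n\tau_i\rfloor$ fresh instants followed by repair instants. By Chebyshev's inequality, there is $K=K(\epsilon)$ such that $S\ge n\mathbf R-K\sqrt n+\gamma$ with probability at least $1-\epsilon/2$ for large $n$. By Lemma~\ref{lem:rc}, the error probability is then at most $\epsilon$ whenever each $k_i$ is zero or at most $nR_i-K\sqrt n$. Together with the converse, this proves the theorem.

\subsection{Achievability proof of Theorem~\ref{thm:disp}}

\begin{lemma}\label{lem:LP}
Under \eqref{eq:A}, $\mathcal T$ meets $(0,1)^2$ and $\Lambda$ is a nonempty polytope. For each $\tau\in\mathcal T$ and all small $z\in\mathbb R^8$, there is $\tau(z)=\tau+O(|z|)$ with
\[
\bar F(\tau(z))+z\ge\Big(C+\min_{\lambda\in\Lambda}\lambda\cdot z\Big)\mathbf r .
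\]
\end{lemma}

\begin{proof}
All entries of $\bar F$ are positive on $(0,1)^2$. So $C>0$, and both coordinates are positive on $\mathcal T$. If $\tau_i=1$, then \eqref{eq:diff} gives $\bar F_i^{0b}-\bar F_i^{1b}\ge\Pr(D_i=0,L_i=1)>0$. We may then lower $\tau_i$ slightly and stay in $\mathcal T$. This proves the first claim.

By convexity, the constraint $\tau\in[0,1]^2$ can now be dropped from the program for $C$. Consider maximizing $s$ subject to $s\mathbf r\le\bar F(\tau')+z$ and $\tau'\in\mathbb R^2$. The dual feasible set is a nonempty polytope that does not depend on $z$. Its optimal face at $z=0$ is $\Lambda$. For small $z$ no vertex outside $\Lambda$ is optimal, so the value is $C+\min_{\lambda\in\Lambda}\lambda\cdot z$.

At this value of $s$, the point $\tau$ violates the constraints by $O(|z|)$. Hoffman's theorem~\cite{Hof} states that the distance to a nonempty polyhedron is at most the largest violation times a constant that depends only on the constraint matrix. This gives $\tau(z)$.
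\end{proof}

For $\pi\in\Pi$, let $Z_\pi$ be centered Gaussian with covariance $\sum_u\pi(u)\operatorname{Cov}F(G,u)$. We show that
\begin{equation}\label{eq:ach}
\Pr\Big(\min_{\lambda\in\Lambda}\lambda\cdot Z_\pi>-x\Big)>1-\epsilon\quad\Longrightarrow\quad\overline x(\epsilon)\le x .
\end{equation}
The hypothesis survives small changes in $x$ and $\pi$. By Lemma~\ref{lem:LP}, we may therefore assume that $\pi$ has full support. Let $\tau$ be its mean, and put $k_i=\lceil(nC-x\sqrt n)r_i\rceil$.

Start from a deterministic schedule $u^0$ that uses each $u\in\{0,1\}^2$ at $n\pi(u)+O(1)$ instants. The value $(1,1)$ comes first, then $(1,0)$ and $(0,1)$ evenly interleaved, and then $(0,0)$. Its profile $\phi$ is as in Lemma~\ref{lem:cut}. Put
\[
Z(t)=\sum_{t'\le t}\big(F(G[t'],u^0[t'])-\bar F(u^0[t'])\big).
\]
Then $Z(n)/\sqrt n$ converges in law to $Z_\pi$. Choose $\theta>0$ with $2\theta<\min_u\pi(u)$, and let $n_0=\lfloor(1-2\theta)n\rfloor$ and $\ell=\lceil n^{2/3}\rceil$.

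\noindent{\bf Phase 1}: Up to time $n_0$ the transmitters follow $u^0$, except that the last $\ell$ instants of type $(1,1)$ become repair instants.

\noindent{\bf Phase 2}: Both transmitters compute $z=Z(n_0)/n$ from the delayed states. Then ${\sf Tx}_i$ uses $\ell+\lfloor n(\tau_i(z)-\tau_i)\rfloor$ fresh instants. Since $z=O_P(n^{-1/2})$, this number is defined and lies in $[0,2\ell]$ with probability tending to one. Otherwise we use $\ell$.

\noindent{\bf Phase 3}: All remaining instants are repair instants.

The resulting schedule is predictable and differs from $u^0$ at no more than $3\ell$ instants. Hence
\begin{align*}
S&=n\bar F(\tau(z))+Z(n)+O_P(\sqrt\ell)\\
&\ge\Big(nC+\min_{\lambda\in\Lambda}\lambda\cdot Z(n_0)\Big)\mathbf r+Z(n)-Z(n_0)-O_P(n^{1/3}).
\end{align*}
We have $\E|Z(n)-Z(n_0)|^2=O(\theta n)$. For small enough $\theta$, it follows that $\liminf_n\Pr(S\ge\mathbf k+\gamma)>1-\epsilon$. Lemmas~\ref{lem:rc} and~\ref{lem:cut} now give \eqref{eq:ach}.

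Choose $\pi$ attaining $V_+$, and let $d$ be the number of vertices of $\Lambda$. The minimum in \eqref{eq:ach} is attained at a vertex. For small $\epsilon$, a union bound therefore gives
\[
\overline x(\epsilon)\le\sqrt{V_+}\,Q^{-1}(\epsilon/d)=\sqrt{V_+}\,Q^{-1}(\epsilon)+o(1).
\]

It remains to show that $\Lambda$ is a single point for almost every law. The program for $C$ depends on the law only through the means of
\[
L_i,\qquad D_i\vee L_i,\qquad D_i,\qquad L_i+D_i(1-L_i)(1-L_\ib),\qquad D_i\vee L_\ib\qquad(i=1,2).
\]
As multilinear polynomials, these ten functions have distinct nonconstant leading monomials. They are thus linearly independent of each other and of the constant function. It suffices to prove the claim for almost every vector of ten means.

Fix $\E L_1$ and $\E L_2$. Each of the other eight means, say $\alpha_j$, occurs in exactly one of the constraints $s\mathbf r\le\bar F(\tau)$. For $\tau\in(0,1)^2$, that constraint is tight exactly when $\alpha_j=\chi_j(s,\tau)$ for a smooth function $\chi_j$. At such a point its gradient is a nonzero multiple of $\nabla\chi_j$.

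Sard's theorem states that the critical values of a smooth map form a null set. We apply it to $(\chi_j)_{j\in J}$ for every set $J$ of constraints. For almost every $\alpha$, the tight constraints then have linearly independent gradients at every point with $\tau\in(0,1)^2$. Take such a point that is optimal. By complementary slackness, every $\lambda\in\Lambda$ is supported on its tight constraints and combines their gradients to give $(1,0,0)$. So $\lambda$ is unique. Fubini's theorem completes the proof, since almost every law satisfies \eqref{eq:A}.

\subsection{Achievability proof of Theorem~\ref{thm:bern}}

Put $m=nC-x\sqrt n$ and $k_i=\lceil mr_i\rceil$.

\emph{Parts (a) and (b).} Let ${\sf Tx}_i$ use fresh instants until $\sum_t(D_i\vee L_i)[t]$ reaches $k_i+\gamma$, and repair instants afterwards. This needs only the past of its outgoing links. It uses $n\tau_i+O_P(\sqrt n)$ fresh instants. Replacing this number by $\lfloor n\tau_i\rfloor$ changes the sums of $A_i[t]$ and $B_i[t]$ by $o_P(\sqrt n)$. So the centered sums of the tight variables, divided by $\sqrt n$, converge to $\zeta$. The other variables have means greater than $C$.

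Suppose that all four sums exceed $m+K\gamma$, for a large constant $K$. Then $S_i^{10}\ge k_i+\gamma$. So the count is reached, and $S_i^{00}=k_i+\gamma$. By \eqref{eq:comb}, $S_\ib^{11}\ge k_\ib+\gamma$. Finally, $S_i^{01}\ge S_i^{00}$. This holds always if $\rho=1$, by \eqref{eq:diff}. If $\rho<1$, it holds with probability tending to one, by \eqref{eq:slack}.

By Lemma~\ref{lem:rc}, the error probability is at most $\Pr(\min_l\zeta_l\le-x)+o(1)$. This is below $\epsilon$ for $x>x_\epsilon$ and large $n$, which proves (b). Since $x_\epsilon\le\sqrt VQ^{-1}(\epsilon/4)$, it also proves (a).

\emph{Part (c).} Let $B_1$ be the only tight variable. Then $0<\tau_i\le1/\beta<1$. Choose $\tau_2'<1$ slightly larger than $\tau_2$. By \eqref{eq:slack}, at $(\tau_1,\tau_2')$ only the entries $\bar F_1^{00}$ and $\bar F_2^{11}$ meet their constraints with equality, and the other six are strictly slack. Let ${\sf Tx}_2$ use $\lfloor n\tau_2'\rfloor$ fresh instants followed by repair instants.

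Let $h$ and $s$ be the first two moments of $u_1[t]$ at a biased instant. Then $0<h<1$, and $s>h$ by Lemma~\ref{lem:mom}. Choose $0<\alpha_0<\alpha_1<1$ with $\alpha_0+h(\alpha_1-\alpha_0)=\tau_1$. The first transmitter proceeds as follows.

\noindent{\bf Phase 1}: It uses $\lfloor\alpha_0n\rfloor$ fresh instants. From the delayed states, it then computes $\zeta_{0,n}=n^{-1/2}\sum_{t\le\alpha_0n}(B_1[t]-C)$.

\noindent{\bf Phase 2}: If $\zeta_{0,n}\ge-x$, it is \emph{timid}: an evenly spaced fraction $h$ of the instants are fresh, and the rest are repair instants. Otherwise it is \emph{bold}: every instant is biased. The phase ends at the first time $t^*$ at which $\sum_{t\le t^*}u_1[t](D_1\vee L_1)[t]\ge k_1+\gamma$, or at $n$ if there is no such time.

\noindent{\bf Phase 3}: It uses repair instants up to time $n$.

The time $t^*$ may depend on $W_1$, so ${\sf Tx}_1$ announces it after time $n$. It repeats each binary digit $\lceil\log n\rceil$ times while ${\sf Tx}_2$ sends zeros. This takes $O(\log^2n)$ instants, which does not affect the $\sqrt n$ term. Both receivers learn $t^*$ with probability tending to one. Each fixed value of $t^*$ defines a schedule, and we sum the bound of Lemma~\ref{lem:rc} over these at most $n$ schedules. The total is $O(1/n)$.

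In either mode, $t^*=\alpha_1n+O_P(\sqrt n)$. The proof of Lemma~\ref{lem:cut} needs only that $u[t]$ has bounded moments and is determined independently of the present and future states. It therefore applies, with $\phi_1$ taking the values $1$, $h$ and $0$. With probability tending to one, $S_1^{00}$ lies in $[k_1+\gamma,k_1+\gamma+2]$ and the six slack constraints are met. By \eqref{eq:comb}, outside an event of vanishing probability, decoding succeeds whenever $\sum_tB_1[t]\ge m+K\gamma$.

The variable $\zeta_{0,n}$ converges in law to $\zeta_0\sim\mathcal N(0,V_0)$ with $0<V_0<V$. Replacing $t^*$ by $\alpha_1n$ changes $\sum_tB_1[t]$ by $o_P(\sqrt n)$. Given the mode, the rest of the centered sum, divided by $\sqrt n$, is thus asymptotically Gaussian and independent of Phase~1. Its variance is $V_{\rm t}=V-V_0$ in the timid mode. In the bold mode $u_1[t]$ has the same average but a larger second moment, so the variance is
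\[
V_{\rm b}=V_{\rm t}+(\alpha_1-\alpha_0)(s-h)\frac{p\beta(\beta-1)}{(r_1+\beta r_2)^2}>V_{\rm t}.
\]
The probability of correct decoding is therefore at least $P(x)-o(1)$, where
\[
P(x)=\E\Big[1\{\zeta_0\ge-x\}\,Q\Big(\frac{-x-\zeta_0}{\sqrt{V_{\rm t}}}\Big)+1\{\zeta_0<-x\}\,Q\Big(\frac{-x-\zeta_0}{\sqrt{V_{\rm b}}}\Big)\Big].
\]
Replacing $V_{\rm b}$ by $V_{\rm t}$ strictly decreases the second term and turns the expression into $1-Q(x/\sqrt V)$. Hence $P(x_\epsilon)>1-\epsilon$. By continuity, $P(x)>1-\epsilon$ for some $x<x_\epsilon$, which proves (c).

\section{Conclusion and Future Directions}

We strengthened the capacity theorem for spatially correlated erasure interference channels with delayed CSIT to an exponential strong converse, valid for every joint law of the links. We determined the dispersion for almost every law in each positive direction, and in every positive direction for the Bernoulli model. Two questions remain open. At a fixed $\epsilon$, we have not found the exact $\sqrt n$ coefficient for unrestricted codes, and Theorem~\ref{thm:bern}(c) shows that it need not be the normal approximation. Outside the Bernoulli model, the bounds of Theorem~\ref{thm:disp} may differ when the dual solution is not unique, as at the corners of the region.

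\end{document}
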